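\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{Differentially Private Adversarial Training of Linear Predictors:\\ The Cost of Every Perturbation Set}
\author{Claude}
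\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear predictors of bounded norm can be learned from a dimension-free number of samples under differential privacy (DP). The same is true when an adversary perturbs the test inputs. We study the cost of meeting both requirements, for convex Lipschitz losses, as a function of the adversary's perturbation set $S$. Our first contribution covers \emph{every} convex $S=-S$. The $\eps$-DP sample complexity of training a (clipped) linear predictor is the logarithm of the number of facets needed to approximate $S$ stably by a polytope, up to logarithmic terms and powers of the accuracy. Our second contribution covers the ball of every symmetric norm and \emph{arbitrary} output predictors. In the same sense, an explicit parameter $D_S$ gives the $\eps$-DP sample complexity and $\sqrt{D_S}$ gives the $(\eps,\delta)$-DP sample complexity, and efficient algorithms attain both. Our third contribution determines the sample complexity for $\ell_p$ attacks with finite $p$, up to logarithms, jointly in the dimension, radius, accuracy and privacy level. Every finite $p$ has a polynomial cost in the dimension, whereas $\ell_\infty$ robustness costs only logarithmic factors, even under pure DP.
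\end{abstract}

\section{Introduction}

A model that is trained on personal records and then deployed faces two kinds of adversary. One inspects the model to learn about the people in the training set. The other slightly alters test inputs to cause wrong predictions. Medical imaging, fraud detection and biometric authentication are exposed to both. Each threat has a standard defense, and it is important to know how much data is needed to use the two defenses together.

The defense against the first threat is \emph{differential privacy} \cite{DMNS06}. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
\[
\PP(\mathcal A(X)\in\mathcal K)\le e^{\eps}\,\PP(\mathcal A(X')\in\mathcal K)+\delta
\]
for every event $\mathcal K$ and all data sets $X,X'$ that differ in one record. The case $\delta=0$ is called pure DP, or $\eps$-DP. The defense against the second threat is \emph{adversarial training}. Given a set $S\subset\R^d$ of permitted perturbations, one seeks a predictor $h:\R^d\to\R$ with small adversarial population loss
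\[
G_\DD(h):=\E_{(x,y)\sim\DD}\,\sup_{v\in S}\ell(h(x+v),y).
\]
We study the basic instance of this problem. The features lie in the unit Euclidean ball $B$, the loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and the learner must come within $\alpha$ of the best linear predictor $x\mapsto\ip wx$ with $w\in B$.

Here each requirement is cheap on its own. Without privacy, $O(\alpha^{-2})$ samples suffice for every $S$. Without an adversary, $\tO(\alpha^{-2}/\eps)$ samples suffice for $(\eps,\delta)$-DP in every dimension \cite{JT14,SSTT21,ABGMU22}.

Much less is known about the combination. Lowy and Razaviyayn \cite{LR21} formulated DP adversarial training for an arbitrary convex compact $S$ and solved it by output perturbation. Their bounds grow polynomially with $d$ and, as they point out, have no explicit dependence on the size of the perturbations. The same holds for the general DP convex optimization bounds of \cite{BFTT19,ALD21}. Ghazi, Kumar, Manurangsi and Nguyen \cite{GKMN21} showed that a polynomial dependence on $d$ is necessary for one adversary, the Euclidean ball whose radius is comparable to the classification margin. This leaves open which adversaries conflict with privacy, and by how much.

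\underline{Our first contribution} answers this question for every convex $S=-S$, under pure DP and for learners that output a (clipped) linear predictor. Such a learner needs few samples if and only if $S$ is stably approximated by a polytope with few facets: see Theorem~\ref{thm:general}.

\underline{Our second contribution} concerns sets that are invariant under permutations and sign changes of the coordinates. These include the $\ell_p$ balls, their intersections, and the convex hulls of their unions. For such sets we characterize both pure and approximate DP, with no restriction on the output. The costs are $D_S$ and $\sqrt{D_S}$, where $D_S$ is roughly the number of coordinates one must inspect to certify that a vector far from $S$ is outside $S$: see Theorem~\ref{thm:sym}. The algorithms are efficient and output linear predictors.

These two characterizations lose powers of $\alpha$. \underline{Our third contribution} removes that loss for $\ell_p$ attacks: see Theorem~\ref{thm:lp}, which gives the exact dependence on the attack radius and shows that $\ell_\infty$ robustness is free up to logarithms. Appendix~\ref{app:table} summarizes the results.

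\paragraph{Sketching.} Dimension-free private learners use a random projection or isotropic noise \cite{JT14,NUZ20,ABGMU22}. Both add a long random vector to the weights. This vector is nearly orthogonal to the data, but an adversary can align a perturbation with it. Our efficient algorithms instead use a random linear map that combines projection with coordinate sampling. We show that, for every symmetric $S$, either this map preserves the adversarial loss or no private learner succeeds.

\paragraph{Notation.} Throughout, $d\ge2$, $0<\eps\le1$, and $S=-S$ is convex and compact, with support function $N(w):=\max_{v\in S}\ip wv$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|a\|_\Sigma^2=a^\top\Sigma a$, $\circ$ for the entrywise product, and $\one_m\in\R^d$ for the indicator of the first $m$ coordinates. The letters $c,C$ denote absolute positive constants, and we always assume $0<\alpha\le c$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log(d/\alpha)$, of the logarithm of a sketch size, and of $\log(2/\delta)$ when $\delta>0$. We make the usual measurability assumptions.

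The \emph{excess adversarial risk} of a learner with output $h$ is $\E G_\DD(h)-\min_{w\in B}G_\DD(w)$. Let $n_{\eps,\delta}(S,\alpha)$ be the least $n$ such that, for every loss as above, some $(\eps,\delta)$-DP learner with $n$ i.i.d.\ samples has excess adversarial risk at most $\alpha$ on every $\DD$. Define $n^{\rm lin}_{\eps,\delta}$ in the same way for learners that output $x\mapsto\ip ax$, with any $a\in\R^d$, or the same function clipped to $[-2,2]$.

\paragraph{Roadmap.} Section~\ref{sec:general} treats arbitrary perturbation sets. Section~\ref{sec:sym} gives lower bounds and efficient algorithms for symmetric sets. Section~\ref{sec:lp} applies them to $\ell_p$ attacks. The proofs are in the appendices.

\section{Sample Complexity Bounds for Arbitrary Perturbation Sets}\label{sec:general}

A finite set $\LL$ of directions defines a polytope around $S$, namely $\{v:\ip av\le N(a)\ \forall a\in\LL\}$. We require this polytope to stay close to $S$ even when $S$ is first thickened by an ellipsoid of small trace.

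\begin{definition}
The \textbf{facet complexity} $F_S(\alpha)$ is the least value of $\log|\LL|$ over finite sets $\LL$ of unit vectors such that, for every $\Sigma\succeq0$ with $\tr\Sigma\le1$,
\begin{equation}\label{eq:facet}
\{v:\ \ip av\le N(a)+\alpha\|a\|_\Sigma\ \text{ for all }a\in\LL\}\ \subseteq\ S+4\alpha B .
\end{equation}
\end{definition}

A fine net of the sphere shows that $F_S(\alpha)$ is finite. The main result of this section is that it governs pure DP.

\begin{theorem}\label{thm:general}
For every convex compact $S=-S\subseteq\frac14B$,
\[
\frac{F_S(100\alpha)-C\log d}{2\eps}\ \le\ n^{\rm lin}_{\eps,0}(S,\alpha)\ \le\ C\,\frac{F_S(c\alpha)+\log(1/\alpha)}{\alpha^4\eps}.
\]
\end{theorem}

For example, let $S$ be a box in an orthonormal basis $e_1,\dots,e_d$, and take $\LL=\{\pm e_j\}$. The polytope in \eqref{eq:facet} is the box whose half-widths exceed those of $S$ by $\alpha\|e_j\|_\Sigma$. It lies in $S+\alpha B$, so $F_S(\alpha)\le\log 2d$. In the other direction, take $\Sigma=0$. If every polytope between $S$ and $S+400\alpha B$ has at least $e^k$ facets, then $(k-C\log d)/(2\eps)$ samples are necessary.

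The lower bound uses the probabilistic-representation argument of Beimel, Nissim and Stemmer \cite{BNS13}. The upper bound uses Maurey's sampling argument \cite{Pis81} and the exponential mechanism \cite{MT07}, so it is not efficient in general.

\section{Lower Bounds and Efficient Algorithms for Symmetric Perturbation Sets}\label{sec:sym}

Call $S$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{definition}
For real $k>0$, let $Q_k:=\{t\in[-1,1]^d:\|t\|^2\le k\}$ and $S_k:=\{v:\ t\circ v\in S\ \ \forall t\in Q_k\}$. The \textbf{certificate dimension} of a symmetric set $S$ is
\[
D_S(\alpha):=\inf\{k>0:\ S_k\subseteq S+\alpha B\}.
\]
\end{definition}

The sets $S_k$ are convex and decrease with $k$, and $S_d=S$. One can view $t\in Q_k$ as a mask that reveals $k$ coordinates fully, or more coordinates faintly. Our main result in this section is the following.

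\begin{theorem}\label{thm:sym}
Let $S\subseteq\frac14B$ be symmetric.

a) If $\delta=0$, then
\[
c\,\frac{\alpha^4D_S(100\alpha)}{\eps}\le n_{\eps,0}(S,\alpha)\le n^{\rm lin}_{\eps,0}(S,\alpha)\le\tO\Big(\frac{1+D_S(c\alpha)}{\alpha^8\eps}\Big).
\]

b) If $0<\delta\le\eps/\sqrt d$, then
\[
c\,\frac{\alpha^5\sqrt{D_S(100\alpha)}}{\eps}\le n_{\eps,\delta}(S,\alpha)\le n^{\rm lin}_{\eps,\delta}(S,\alpha)\le\tO\Big(\frac{\sqrt{1+D_S(c\alpha)}}{\alpha^4\eps}\Big).
\]
Both upper bounds are attained by Algorithm~\ref{alg:md}.
\end{theorem}

\begin{remark}[A weaker adversary can cost more]
Let $\rho=1/(4\sqrt d)$. The cube $S=[-\rho,\rho]^d$ has $S_1=S$, so $D_S\le1$. Its subset $S'=\{v\in S:\|v\|_1\le\rho d/2\}$ has $D_{S'}(\alpha)\ge d/4$, because $\rho\one_d$ lies in $S'_{d/4}$ and is at distance $1/8$ from $S'$.
\end{remark}

\subsection{Lower bounds for arbitrary predictors}

A vector that is far from $S$, but has no small certificate of this fact, yields a hard instance.

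\begin{proposition}\label{prop:lower}
Let $S$ be symmetric, and let $\mu\in S_k$ satisfy $\|\mu\|\le\frac12$ and $\gamma:=\dist(\mu,S)\ge100\alpha$. Let $\lambda>0$ satisfy $\lambda\|\mu\|\le\frac1{20}$ and $\lambda\|\mu\|_\infty\le\frac{\gamma}{100}$. Put $\eta:=(\gamma/(100\|\mu\|))^2$. Then
\[
n_{\eps,0}(S,\alpha)\ge c\,\frac{\gamma\eta^2k}{\alpha\eps},\qquad
n_{\eps,\delta}(S,\alpha)\ge c\,\frac{\gamma\lambda\eta^2\sqrt k}{\alpha(\eps+2\delta\sqrt d)}.
\]
\end{proposition}

The closest earlier results are those of \cite{GKMN21}, for halfspaces with margin $\gamma$ and Euclidean perturbations of radius $0.9\gamma$. They show that $\Omega(d/\eps)$ samples are needed under pure DP. Under approximate DP they show that $\Omega(\min\{\sqrt d/\gamma,d\})$ samples are needed when the output is a halfspace.

Our instance consists of two Gaussian clusters, as in \cite{SSTTM18}, and we use a coupling of the two classes, as in \cite{BCM19}. To handle arbitrary predictors, we extend the fingerprinting and score-attack method \cite{BUV14,DSSUV15,CWZ20} from linear to Lipschitz functions of the unknown parameter (Lemma~\ref{lem:finger}).

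\subsection{A sketch that preserves the adversarial loss}

Fix an integer $K\ge1$ and $q\in(0,1]$. Draw independent uniform variables $U_1,\dots,U_d\in(0,1)$ and a $K\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/K)$ entries. Write $x_{[q]}:=(x_j1\{U_j\le q\})_j$, and define
\[
Tx:=\Big(x,\ \big(x_j/\sqrt{U_j}\big)_{j\le d},\ \Phi x_{[q]}/\sqrt q\Big)\in\R^{2d+K}.
\]
The rescaling in the second block comes from priority and precision sampling \cite{DLT07,AKO11}. Estimating inner products by sampling coordinates according to their squares appears in \cite{CHW12}. With $u''$ denoting the second block of $u$, set
\[
\UU:=\{u:\ \|u\|\le3,\ \|u\|_0\le6K,\ \|u''\|_\infty\le K^{-1/2},\ N(T^\top u)\le3\}.
\]

\begin{definition}
For $t\in(0,1]$, the pair $(K,q)$ is a \textbf{$t$-sketch} for $S$ if the following holds. For each $w\in B$ with $N(w)\le1$, one can choose $u=u(w,T)\in\UU$ so that $\widehat w=T^\top u$ satisfies
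\[
\E\ip{\widehat w-w}{x}^2+\E\big(N(\widehat w)-N(w)-t\big)_+^2\le C_0/K\qquad\text{for all }x\in B.
\]
Here $C_0$ is the absolute constant given by the proof of Lemma~\ref{lem:sketch}.
\end{definition}

For an integer $1\le k\le d$, let $S^{(k)}\supseteq S$ be the set of vectors whose restrictions to any $k$ coordinates lie in $S$. Let $N_k$ be its support function.

\begin{lemma}\label{lem:sketch}
Let $S$ be symmetric and $t\in(0,1]$. Then $(K,q)$ is a $t$-sketch in each of these cases.

a) $q=1$ and $K\ge d$.

b) $q=1$, $k\le K<d$, and $(1+k/K)N_k(w)\le N(w)+t$ for all $w\in B$ with $N(w)\le1$.

c) $q=m/d$ for an integer $m\in[K,d]$ such that $C\,N(\one_m)\sqrt{d\log d/(Km)}\le t$.
\end{lemma}

The next lemma connects the algorithm to the lower bound: a small certificate dimension forces one of these cases.

\begin{lemma}\label{lem:dich}
Let $S\subseteq\frac14B$ be symmetric and $D=1+D_S(\alpha)$. Then $S$ has a $C\alpha$-sketch $(K,q)$ with $K\ge\alpha^{-4}$ such that either $K=\tO(D\alpha^{-4})$, or $q=1$ and $K=\tO(D\alpha^{-5})$.
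\end{lemma}

\subsection{Efficient implementation}

Let $\psi(t,b,y):=\max\{\ell(t-b,y),\ell(t+b,y)\}$. The adversarial loss of $w$ on $(x,y)$ equals $\psi(\ip wx,N(w),y)$. Algorithm~\ref{alg:md} minimizes this loss over a convex relaxation of $\UU$. Each of its at most $n$ steps is a convex program in $2d+K+1$ variables, which accesses $S$ only through linear optimization. The randomized sign in line~6 is in the spirit of \cite{DJW13}.

\begin{algorithm}[ht]
\caption{Sketched DP Adversarial Training}\label{alg:md}
\begin{algorithmic}[1]
\Require Data $(x_i,y_i)_{i\le n}$, sketch $(K,q)$, accuracy $\alpha$, privacy parameters $\eps,\delta$.
\State Draw $T$. Set $R=C\sqrt{\log(d/\alpha)}$ if $q=1$, and $R=C\alpha^{-1}\log d$ otherwise.
\State Let $\widetilde Tx$ be $Tx$ with second-block entries of magnitude above $1$ set to zero. Let $f(x)$ be the projection of $\widetilde Tx$ onto the ball of radius $R$.
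\State Let $\CC=\{(u,b):\|u\|\le3,\ \|u\|_1\le8\sqrt K,\ \|u''\|_\infty\le K^{-1/2},\ N(T^\top u)\le b\le3\}$.
\State Starting at $0$, run $I$ steps of mirror descent on $\frac1n\sum_i\psi(\ip u{f(x_i)},b,y_i)$ over $\CC$. Use the mirror map $\frac12\|\cdot\|^2+\frac1{2K}\|\cdot\|_{1+1/\Lambda}^2$, where $\Lambda=\log(2d+K+1)$. With $g_i$ a subgradient of the $i$th loss, estimate the gradient as follows.
\State \quad If $\delta>0$: take $I=n$ and use $\frac1n\sum_ig_i$ plus Gaussian noise of variance $CIR^2\log(2/\delta)/(\eps n)^2$ per coordinate.
\State \quad If $\delta=0$: take $I=\lceil\eps n\rceil$, draw a fresh standard Gaussian vector $\nu$, and use
\[
\sqrt{\pi/2}\,\Big(\tfrac1n\textstyle\sum_i\|g_i\|\sgn\ip\nu{g_i}+\mathrm{Laplace}\big(4RI/(\eps n)\big)\Big)\nu .
\]
\State \Return $T^\top\bar u$, where $(\bar u,\bar b)$ is the average iterate.
\end{algorithmic}
\end{algorithm}

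\begin{proposition}\label{prop:md}
Algorithm~\ref{alg:md} is $(\eps,\delta)$-DP. If $(K,q)$ is an $\alpha$-sketch with $K\ge\alpha^{-2}$, then for a suitable step size its excess adversarial risk is $O(\alpha)$ with
\[
n=\tO\Big(\frac{R^2K}{\alpha^2\eps}\Big)\ \text{ if }\delta=0,\qquad
n=\tO\Big(\frac{R^2}{\alpha^2}+\frac{R\sqrt K}{\alpha\eps}\Big)\ \text{ if }\delta>0 .
\]
\end{proposition}

Adapting the mirror map to the constraint set in private optimization goes back to \cite{TTZ14}. Here the sparsity that makes this useful is created by the sketch. We assume no sparsity of the data or of the comparator.

\section{Application to $\ell_p$ Adversarial Training}\label{sec:lp}

Let $S=\{v:\|v\|_p\le\rho\}$. We measure its strength by $r:=\rho\,d^{1/2-1/p}$, the Euclidean length of the longest permitted perturbation that has equal coordinates. In this section constants may depend on $p$.

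\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$, $P=\max\{p,2\}$, $r\le\frac14$ and $d\ge\alpha^{-2}$.

a) If $\delta=0$, then
\[
n_{\eps,0}(S,\alpha)=\widetilde\Theta\Big(\frac1{\alpha^2\eps}+\frac d\eps\min\Big\{\frac r\alpha,\Big(\frac r\alpha\Big)^{P}\Big\}\Big).
\]

b) If $0<\delta\le\eps/\sqrt d$, then
\[
n_{\eps,\delta}(S,\alpha)=\widetilde\Theta\Big(\frac1{\alpha^2\eps}+\frac{\sqrt d}{\alpha\eps}\min\Big\{1,\Big(\frac r\alpha\Big)^{P/2}\Big\}\Big).
\]

c) If instead $p=\infty$, then $n_{\eps,0}(S,\alpha)=\tO(\alpha^{-2}/\eps)$. By b) with $r=0$, this is the cost of private learning with no adversary, up to logarithms.
\end{theorem}

For $\delta>0$, Algorithm~\ref{alg:md} attains the rates in b) and c). For $\delta=0$ we use Algorithm~\ref{alg:chain}, which combines sketches at several scales. Chaining was used for private query release in \cite{BBNS19}. The difficulty here is to keep the combined predictor robust, and we do so with a monotone combination rule. Put $J=\lceil\log_2(1/\alpha)\rceil$ and $t_j=2^{-j}$. For $a\in\R^J$, define $H(a):=h_J$ by
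\[
h_0=0,\qquad h_j=\mathrm{median}(h_{j-1}-2t_j,\ a_j,\ h_{j-1}+2t_j).
\]

\begin{algorithm}[ht]
\caption{Multiscale Pure DP Adversarial Training}\label{alg:chain}
\begin{algorithmic}[1]
\Require Data $(x_i,y_i)_{i\le n}$, sketches $(K_j,1)$ for $j\le J$, privacy parameter $\eps$.
\State For each $j$, draw $T_j$ and let $W_j\subseteq T_j^\top\UU_j$ be a smallest $(\alpha/J)$-net of $T_j^\top\UU_j$ in the norm $\|\cdot\|+N(\cdot)$.
\State Define $\bar\ell(w_1,\dots,w_J;x,y)=\max_\pm\ell(H(a^\pm),y)$, where $a_j^\pm=\ip{w_j}x\pm N(w_j)$.
\For{$j=1,\dots,J$}
\State Select $w_j\in W_j$ by the $(\eps/J)$-DP exponential mechanism with sensitivity $8t_j/n$, to minimize
\[
\min_{w_{j+1}\in W_{j+1},\dots,w_J\in W_J}\ \tfrac1n\textstyle\sum_i\bar\ell(w_1,\dots,w_J;x_i,y_i).
\]
\EndFor
\State \Return $h(x)=H(\ip{w_1}x,\dots,\ip{w_J}x)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:chain}
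Algorithm~\ref{alg:chain} is $\eps$-DP. Suppose that $S\subseteq\sqrt dB$ and that each $(K_j,1)$ is a $t_j$-sketch with $K_j\ge J/(\alpha t_j)$. Then its excess adversarial risk is $O(\alpha)$ with $n=\tO(\max_jt_jK_j/(\alpha\eps))$.
\end{proposition}

\begin{remark}[Output perturbation is optimal for small Euclidean attacks]
Let $p=2$, $\rho\le\alpha$ and $\delta>0$. Minimize the unperturbed empirical loss plus $\frac\alpha2\|w\|^2$ over $B$, and add Gaussian noise of standard deviation $\sigma=\tO(1/(\alpha\eps n))$, as in \cite{JT14,LR21}. The minimizer has unperturbed excess loss $O(\alpha+1/(\alpha n))$ by uniform stability. The noise and the adversary add at most $\sigma+\rho(1+\sigma\sqrt d)$. So $n=\tO((1+\rho\sqrt d)/(\alpha^2\eps))$ suffices, which matches Theorem~\ref{thm:lp}b).
\end{remark}

\begin{remark}[What is not proved]
For sets that are not symmetric, we do not characterize approximate DP or nonlinear outputs. Theorems~\ref{thm:general} and~\ref{thm:sym} are not tight in $\alpha$. Algorithm~\ref{alg:chain} takes exponential time, and our efficient pure DP bound is worse by powers of $\alpha$. For $p=\infty$ it is $\tO(\alpha^{-4}/\eps)$.
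\end{remark}

\begin{thebibliography}{ABGMU22}\small
\bibitem[ABGMU22]{ABGMU22} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS 2022.
\bibitem[AKO11]{AKO11} A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
\bibitem[ALD21]{ALD21} H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.
\bibitem[BBNS19]{BBNS19} J. B{\l}asiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
\bibitem[BCM19]{BCM19} A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.
\bibitem[BFTT19]{BFTT19} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
\bibitem[BGH01]{BGH01} S. Bobkov, F. G\"otze, C. Houdr\'e. On Gaussian and Bernoulli covariance representations. Bernoulli, 2001.
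\bibitem[BNS13]{BNS13} A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CHW12]{CHW12} K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.
\bibitem[CWZ20]{CWZ20} T. Cai, Y. Wang, L. Zhang. The cost of privacy in generalized linear models: algorithms and minimax lower bounds. arXiv:2011.03900.
\bibitem[DJW13]{DJW13} J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
\bibitem[DLT07]{DLT07} N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
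\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem[GKMN21]{GKMN21} B. Ghazi, R. Kumar, P. Manurangsi, T. Nguyen. Robust and private learning of halfspaces. AISTATS 2021.
\bibitem[HW87]{HW87} D. Haussler, E. Welzl. $\eps$-nets and simplex range queries. Discrete Comput. Geom., 1987.
\bibitem[JT14]{JT14} P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.
\bibitem[LR21]{LR21} A. Lowy, M. Razaviyayn. Output perturbation for differentially private convex optimization: faster and more general. arXiv:2102.04704.
\bibitem[Mau16]{Mau16} A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[NUZ20]{NUZ20} H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.
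\bibitem[Pis81]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1981.
\bibitem[SSTT21]{SSTT21} S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS 2021.
\bibitem[SSTTM18]{SSTTM18} L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS 2018.
\bibitem[TTZ14]{TTZ14} K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.
\end{thebibliography}

\appendix
\section{Summary Table of Main Results}\label{app:table}

\begin{center}\small
\begin{tabular}{||l|c|c|l||}
\hline
Perturbation set & $\eps n$ for $\delta=0$ & $\eps n$ for $\delta>0$ & Reference\\
\hline\hline
Any $S\subseteq B$ (upper bound) & $\alpha^{-2}+d/\alpha$ & $\alpha^{-2}+\sqrt d/\alpha$ & \cite{ALD21,BFTT19}\\
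\hline
Any $S\subseteq\frac14B$, linear output$^*$ & $F_S$ & not determined & Theorem~\ref{thm:general}\\
Symmetric $S\subseteq\frac14B$\,$^*$ & $D_S$ & $\sqrt{D_S}$ & Theorem~\ref{thm:sym}\\
$\ell_p$, $p<\infty$, $r\le\alpha$ & $\alpha^{-2}+d(r/\alpha)^P$ & $\alpha^{-2}+\sqrt d\,(r/\alpha)^{P/2}/\alpha$ & Theorem~\ref{thm:lp}\\
$\ell_p$, $p<\infty$, $\alpha\le r\le\frac14$ & $dr/\alpha$ & $\sqrt d/\alpha$ & Theorem~\ref{thm:lp}\\
$\ell_\infty$, $r\le\frac14$ (upper bound) & $\alpha^{-2}$ & $\alpha^{-2}$ & Theorem~\ref{thm:lp}\\
\hline
\end{tabular}
\end{center}
Logarithms are omitted. Rows marked $^*$ also omit powers of $\alpha$. The last three rows assume $d\ge\alpha^{-2}$.

\section{Proofs of Results in Section~\ref{sec:general}}

\subsection{Preliminaries}

We use four standard facts.
\begin{itemize}
\item[(T1)] For a score of sensitivity $s$ on $m$ candidates, the $\eps$-DP exponential mechanism has expected suboptimality at most $2s(1+\log m)/\eps$ \cite{MT07}.
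\item[(T2)] If the functions $\phi_i:\R^m\to\R$ are $L$-Lipschitz and the $\sigma$'s are independent signs, then $\E\sup_F\sum_i\sigma_i\phi_i(F(x_i))\le\sqrt2L\,\E\sup_F\sum_{i,k}\sigma_{ik}F_k(x_i)$ for any class of maps $F$ into $\R^m$ \cite{Mau16}.
\item[(T3)] Given a probability measure and a set system of VC dimension $V$, some set of $O((V/s)\log(2/s))$ points meets every member of measure at least $s$ \cite{HW87}.
\item[(T4)] Let $g,g'$ be independent standard Gaussian vectors and $g_s=sg+\sqrt{1-s^2}\,g'$. For Lipschitz functions $\phi_1,\phi_2$, we have $\mathrm{Cov}(\phi_1(g),\phi_2(g))=\int_0^1\E\ip{\nabla\phi_1(g_s)}{\nabla\phi_2(g)}\,ds$. If $\phi$ is $1$-Lipschitz with mean zero, then $\E e^{u\phi(g)}\le e^{u^2/2}$ \cite{BGH01}.
\end{itemize}

In upper bounds we subtract $\ell(0,y)$, so that $\ell(0,y)=0$. The function $\psi$ is jointly convex in $(t,b)$, $1$-Lipschitz in each, and nondecreasing in $b\ge0$. If $w\in B$ and $N(w)>1$, then the adversary can always make the prediction zero, so $G_\DD(w)\ge G_\DD(0)$. We may therefore fix a minimizer $w^*\in B$ with $N(w^*)\le1$. (Applying (T2) to the pair $(\ip wx,N(w))$ over such $w$ gives the non-private bound $O(\alpha^{-2})$.)

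The perturbed predictions of $w^*$ fill the interval $\ip{w^*}x+[-N(w^*),N(w^*)]\subseteq[-2,2]$. Hence, for any $a\in\R^d$,
\begin{equation}\label{eq:compare}
G_\DD(a)\le G_\DD(w^*)+\E_x|\ip{a-w^*}x|+(N(a)-N(w^*))_+ .
\end{equation}
The same holds for the clipped predictor, since clipping does not increase the distance to this interval.

All lower bounds use the hinge loss $\ell(t,y)=(|y|-\sgn(y)t)_+$, which vanishes when $y=0$. Given $\|\theta\|\le\frac12$, $\Gamma\succeq0$, $\gamma>0$ and $\beta\in(0,1]$, define the \emph{two-cluster distribution} as follows. With probability $1-\beta$, output $(0,0)$. Otherwise, draw a uniform sign $s$ and $z\sim\mathcal N(0,\Gamma)$. Output $(s(\theta+z),s\gamma)$ if $\|\theta+z\|\le1$, and $(0,0)$ if not. Let
\[
\err(h,\theta):=\PP_{s,z}\big(\exists v\in S:\ s\,h(s(\theta+z)+v)\le0\big).
\]

\begin{lemma}\label{lem:err}
On this distribution, a learner with excess adversarial risk at most $\alpha$ satisfies
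\[
\E\err(h,\theta)\le4\tr\Gamma+\frac\alpha{\beta\gamma}+\frac1\gamma\E\big(\gamma-\dist(\theta,S)+\|\Gamma\|^{1/2}\zeta\big)_+,\qquad\zeta\sim\mathcal N(0,1).
\]
\end{lemma}
\begin{proof}
By Markov's inequality, $\PP(\|\theta+z\|>1)\le4\tr\Gamma$. So $G_\DD(h)\ge\beta\gamma(\err(h,\theta)-4\tr\Gamma)$. By duality, some $w\in B$ has $\ip w\theta-N(w)=\dist(\theta,S)$. Its adversarial loss is at most $\beta\E(\gamma-\dist(\theta,S)-\ip wz)_+$, and $\ip wz$ is a centered Gaussian with variance at most $\|\Gamma\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Upper bound.} Let $\LL$ attain $F_S(\alpha)$ and put $\Sigma=\frac12(\E xx^\top+I_d/d)$. The polytope in \eqref{eq:facet} is bounded, so $|\LL|>d$. By linear programming duality there are $c_a\ge0$ with
\[
w^*=\sum_{a\in\LL}c_aa,\qquad\sum_ac_a\big(N(a)+\alpha\|a\|_\Sigma\big)\le N(w^*)+4\alpha .
\]
Since $\sum_ac_aN(a)\ge N(w^*)$, we get $\sum_ac_a\|a\|_\Sigma\le4$. Put $m_a=N(a)+\|a\|_\Sigma$ and $W=\sum_ac_am_a\le5$. Let $Z=Wa/m_a$ with probability $c_am_a/W$ (and $Z=0$ if $W=0$). Then
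\[
\E Z=w^*,\qquad\E N(Z)\le N(w^*)+4\alpha,\qquad N(Z)+\|Z\|_\Sigma\le5.
\]
Let $\widehat w$ be the mean of $m=\lceil\alpha^{-2}\rceil$ independent copies $Z_i$. Computing variances, and using $N(\widehat w)\le\frac1m\sum_iN(Z_i)$, gives $\E\|\widehat w-w^*\|_\Sigma\le5\alpha$ and $\E(N(\widehat w)-N(w^*))_+\le9\alpha$.

Each $Z_i$ has the form $ta$ with $a\in\LL$ and $0\le t\le5\sqrt{2d}$. Rounding each $t$ down to a multiple of $\alpha$ moves $\widehat w$ by at most $\alpha$. The clipped predictors given by all such rounded means form a class $\mathcal F$ that does not depend on $\DD$, and
\[
\log|\mathcal F|=O\big(\alpha^{-2}(F_S(\alpha)+\log(1/\alpha))\big).
\]
By \eqref{eq:compare} and $\E_x|\ip ax|\le\sqrt2\|a\|_\Sigma$, some member of $\mathcal F$ has excess $O(\alpha)$. The adversarial losses of members of $\mathcal F$ lie in $[-2,2]$. By (T1) and Hoeffding's inequality, the exponential mechanism on $\mathcal F$ has excess
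\[
O\Big(\alpha+\frac{\log|\mathcal F|}{\eps n}+\sqrt{\frac{\log|\mathcal F|}n}\Big).
\]
Replacing $\alpha$ by $c\alpha$ gives the bound.

\paragraph{Lower bound.} Let $\tau=100\alpha\le\frac1{16}$. Fix $\Sigma\succeq0$ with $\tr\Sigma\le1$, and $\theta$ with $\dist(\theta,S)=4\tau$. Then $\|\theta\|\le\frac12$. Lemma~\ref{lem:err} with $\Gamma=\tau^2\Sigma/4$, $\gamma=2\tau$ and $\beta=1$ gives
\[
\E\err(h,\theta)\le\tau^2+0.005+\tfrac14\E(\zeta-4)_+\le0.01 .
\]
So with probability at least $\frac12$ we have $\err(h,\theta)<0.02<\PP(\zeta\le-2)$. For a linear or clipped predictor with weights $a$, $\err(h,\theta)=\PP(\ip a{\theta+z}\le N(a))$. Thus with probability at least $\frac12$ the weights lie in
\[
A(\theta,\Sigma):=\{a:\ \ip a\theta-N(a)>\tau\|a\|_\Sigma\}.
\]
By group privacy, the output on one fixed data set lies in $A(\theta,\Sigma)$ with probability at least $e^{-\eps n}/2$, for every such pair $(\theta,\Sigma)$.

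The set $A(\theta,\Sigma)$ is where $\ip a\theta-N(a)$ and $(\ip a\theta-N(a))^2-\tau^2a^\top\Sigma a$ are both positive. These functions of $a$ lie in a fixed vector space of dimension $O(d^2)$, so the sets have VC dimension $O(d^2)$. By (T3), some $\LL$ with $\log|\LL|\le2\eps n+C\log d$ meets all of them. They are cones that exclude $0$, so we may take $\LL$ to consist of unit vectors.

For each $\Sigma$, the polytope in \eqref{eq:facet} with parameter $\tau$ is convex, contains $S$, and contains no point at distance exactly $4\tau$ from $S$. It therefore lies in $S+4\tau B$. Hence $F_S(\tau)\le2\eps n+C\log d$. \qed

\section{Proofs of Results in Section~\ref{sec:sym}}

We use two properties of a symmetric convex set without comment. It is closed under decreasing the magnitudes of coordinates, and under replacing a group of coordinates by their average.

\subsection{Proof of Proposition~\ref{prop:lower}}

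\begin{lemma}\label{lem:finger}
Let $m:\R^d\to\R^d$ be $L$-Lipschitz, let $g,z_1,\dots,z_n$ be independent standard Gaussian vectors, and let $\omega_i=m(g)+z_i$. Suppose that an $(\eps,\delta)$-DP algorithm maps $(\omega_1,\dots,\omega_n)$ to a bounded odd $1$-Lipschitz function $\phi:\R^d\to\R$. Then $\E\phi(g)\le Ln(\eps+2\delta\sqrt d)$. If $\delta=0$, then also $\E\phi(g)\le\sqrt{2\eps n}$.
\end{lemma}
\begin{proof}
Let $p_g(\omega)$ be the density of the data given $g$. It is Lipschitz in $g$, and almost everywhere
\[
\nabla_gp_g(\omega)=p_g(\omega)\,Dm(g)^\top\sum_i(\omega_i-m(g)).
\]
Fix $\omega$ and an output $\phi$. Since $\phi$ is odd, $\E_g[\phi(g)p_g(\omega)]$ is a covariance, and (T4) applies. Integrating the resulting identity over the output and over $\omega$ gives
\[
\E\phi(g)=\sum_{i=1}^n\E\ip V{z_i},\qquad V:=Dm(g)\nabla\phi(g_s),\qquad\|V\|\le L,
\]
where $s$ is uniform on $[0,1]$ and $(g',s)$ is independent of everything else.

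Fix $i$, and let $V'$ be obtained by running the algorithm with $z_i$ replaced by an independent copy. Put $Y=\ip V{z_i}$ and $Y'=\ip{V'}{z_i}$. As $V'$ is independent of $z_i$, we have $\E Y'_+=\E Y'_-\le L/\sqrt{2\pi}$. Condition on everything except the algorithm's randomness. Then $Y$ and $Y'$ are the same function of the outputs on two adjacent data sets, and this function is bounded by $L\|z_i\|$. Applying DP and averaging gives
\[
\E Y_+\le e^\eps\E Y'_++\delta L\sqrt d,\qquad\E Y_-\ge e^{-\eps}\E Y'_--\delta L\sqrt d .
\]
Since $e^\eps-e^{-\eps}\le\sqrt{2\pi}\,\eps$, the first claim follows.

If $\delta=0$, compare with the output on a fixed data set. Group privacy and (T4) give $\E e^{u\phi(g)}\le e^{\eps n+u^2/2}$. Jensen's inequality and optimization over $u>0$ give the second claim.
\end{proof}

\emph{The instance.} Let $\chi(g)$ be $g/\eta$ clipped coordinatewise to $[-1,1]$. Draw a standard Gaussian vector $g$, and use the two-cluster distribution with
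\[
\theta(g)=\mu\circ\chi(g),\qquad\Gamma=\lambda^2\mathrm{diag}(\mu\circ\mu),\qquad\beta=100\alpha/\gamma,
\]
and the given $\gamma$. By symmetry, $\dist(\mu\circ\sgn g,S)=\gamma$. Since $\PP(|g_j|<\eta)\le\eta$,
\[
\E\|\theta(g)-\mu\circ\sgn g\|\le\|\mu\|\sqrt\eta=\gamma/100 .
\]
Averaging Lemma~\ref{lem:err} over $g$ therefore gives $\E\err(h,\theta(g))\le0.01+0.01+0.02$. For $A_h:=\{g:\err(h,\theta(g))<\frac12\}$, it follows that $\PP(g\in A_h)\ge0.92$.

\emph{The sets $A_h$ and $-A_h$ are far apart.} Let $\Delta=\eta\sqrt k$, and suppose that $\|g+\tilde g\|\le2\Delta$. Write $\theta=\theta(g)$ and $\tilde\theta=\theta(\tilde g)$. The map $\chi$ is odd and $(1/\eta)$-Lipschitz, so $(\chi(g)+\chi(\tilde g))/2\in Q_k$. Hence $v:=(\theta+\tilde\theta)/2\in S$. For every $z$,
\[
(\theta+z)-v=-(\tilde\theta-z)+v .
\]
This point is a permitted perturbation of a positive example for $\theta$, and also of a negative example for $\tilde\theta$. So $h$ errs on at least one of the two. Average over $z$, and repeat with $\theta$ and $\tilde\theta$ exchanged. This gives $\err(h,\theta)+\err(h,\tilde\theta)\ge1$, so $g$ and $\tilde g$ are not both in $A_h$.

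\emph{Conclusion.} The function
\[
\phi_h(g):=\tfrac12(\Delta-\dist(g,A_h))_+-\tfrac12(\Delta-\dist(-g,A_h))_+
\]
is odd, $1$-Lipschitz and bounded by $\Delta/2$. It equals $\Delta/2$ on $A_h$. Thus $\E\phi_h(g)\ge\Delta/4$.

Condition on the signs $s_i$ and on which records are drawn from the clusters. Their number $n'$ has mean $\beta n$. Each such record is a fixed function of $\omega_i=\chi(g)/\lambda+z_i$ with $z_i$ standard Gaussian, because its feature vector before truncation is $s_i\lambda\,\mu\circ\omega_i$. So Lemma~\ref{lem:finger} applies with $L=1/(\eta\lambda)$ and $n'$ samples. Averaging over $n'$ gives
\[
\frac{\eta\sqrt k}4\le\frac{\beta n(\eps+2\delta\sqrt d)}{\eta\lambda},\qquad\text{and}\qquad\frac{\eta\sqrt k}4\le\sqrt{2\eps\beta n}\ \text{ if }\delta=0 .
\]
Substituting $\beta=100\alpha/\gamma$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

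\emph{Common construction.} In each case we split the coordinates into three groups, and write $w=w^1+w^2+w^3$ accordingly:
\begin{itemize}
\item at most $2K$ \emph{kept} coordinates;
\item \emph{sampled} coordinates, with probabilities $q_j\in(0,1]$ such that $q_j\ge Kw_j^2$ and $\sum_jq_j\le2K$;
\item \emph{projected} coordinates, which satisfy $Kw_j^2\le q$.
\end{itemize}
Let $\xi_j=w_j1\{U_j\le q_j\}/q_j$ on sampled coordinates and $\xi_j=0$ elsewhere. Let $a=w^3_{[q]}/\sqrt q$, and set
\[
u^\circ=\big(w^1,\ (\xi_j\sqrt{U_j})_j,\ \Phi a\big),\qquad w^\circ:=T^\top u^\circ=w^1+\xi+(\Phi^\top\Phi a)_{[q]}/\sqrt q .
\]
The second block of $u^\circ$ has entries of magnitude at most $|w_j|/\sqrt{q_j}\le K^{-1/2}$. The variable $\|a\|^2$ has mean at most $1$ and variance at most $\sum_j(w^3_j)^4/q\le1/K$. By Chebyshev's inequality, the event
\[
\mathcal E=\{\|\xi\|_0\le3K,\ \|a\|^2\le2,\ \|\Phi a\|^2\le2\|a\|^2\}
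\]
has probability at least $1-5/K$. On $\mathcal E$, we have $\|u^\circ\|^2\le1+3+4$ and $\|u^\circ\|_0\le6K$.

Fix $x\in B$ and put $b=x_{[q]}/\sqrt q$. The variable $\ip\xi x$ has mean $\ip{w^2}x$ and variance at most $1/K$. The variable $\ip ab$ has mean $\ip{w^3}x$ and variance at most $1/K$. Given $U$, the variable $\ip{\Phi a}{\Phi b}$ has mean $\ip ab$ and variance at most $2\|a\|^2\|b\|^2/K$. Also $\E\|a\|^2\|b\|^2\le1+1/K$. Together these give $\E\ip{w^\circ-w}x^2=O(1/K)$.

It now suffices to find $Y\ge0$ with $\E Y^2=O(1/K)$ such that
\begin{equation}\label{eq:Y}
N(w^\circ)\le N(w)+t+Y
\end{equation}
with probability $1-O(1/K)$. Indeed, take $u=u^\circ$ when $\mathcal E$, \eqref{eq:Y} and $Y\le1$ all hold, and $u=0$ otherwise. Then $u\in\UU$, and the second option adds $O(1/K)$ to the expected squared error.

\emph{Case a).} Keep every coordinate, so that $w^\circ=w$.

\emph{Case b).} We may assume that $w\ge0$ and $w\ne0$. Put $q_j=K(w_j^2+w_j/\|w\|_1)$. Keep $j$ if $q_j\ge1$, and sample it if $0<q_j<1$. The remaining coordinates are zero. Then $w^\circ\ge0$, and $w_j^\circ-w_j\le\|w\|_1/K$ for every $j$.

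Choose $v\ge0$ in $S^{(k)}$ with $\ip v{w^\circ}\ge N(w^\circ)$. Let $\tau$ be its $k$th largest entry, and $\bar v\ge\tau$ the mean of its $k$ largest entries. Membership in $S^{(k)}$ depends only on the $k$ largest entries, so we may raise all the others to $\tau$. Averaging the $k$ largest entries shows that $\bar v\one_d\in S^{(k)}$. Hence $\tau\|w\|_1\le\bar v\|w\|_1\le N_k(w)$. The vector $v-\tau\one_d$ is nonnegative with sum at most $k\bar v$. Therefore
\begin{align*}
N(w^\circ)&\le\ip vw+\ip{v-\tau\one_d}{w^\circ-w}+\tau(\|w^\circ\|_1-\|w\|_1)\\
&\le\Big(1+\frac kK\Big)N_k(w)+Y,\qquad Y:=N_k(w)\Big(\frac{\|w^\circ\|_1}{\|w\|_1}-1\Big)_+ .
\end{align*}
Here $N_k(w)\le2$. The variable $\|w^\circ\|_1$ has mean $\|w\|_1$ and variance at most $\sum_{j\text{ sampled}}w_j^2/q_j\le\|w\|_1^2/K$. So $\E Y^2\le4/K$, which proves \eqref{eq:Y}.

\emph{Case c).} Keep $j$ if $Kw_j^2\ge1$. Sample it with $q_j=Kw_j^2$ if $q<Kw_j^2<1$. Project the rest. Then $\|\xi\|_\infty\le(Kq)^{-1/2}$ and $\|a\|_\infty\le K^{-1/2}$.

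Given $U$ and $\Phi a$, with $a\neq0$, the vector $\Phi^\top\Phi a$ is Gaussian with mean $(\|\Phi a\|^2/\|a\|^2)a$ and covariance at most $(\|\Phi a\|^2/K)I_d$. So on $\mathcal E$, with conditional probability at least $1-1/d$, all its entries are $O(\sqrt{\log d/K})$. With probability at least $1-1/m$, at most $2m$ coordinates have $U_j\le q$.

As $K\le m\le d$, the following holds with probability $1-O(1/K)$: the vector $w^\circ-w^1$ has at most $5m$ nonzero entries, each of size $O(\sqrt{\log d/(Kq)})$. Since $N(w^1)\le N(w)$, we obtain
\[
N(w^\circ)\le N(w)+O\big(N(\one_m)\sqrt{d\log d/(Km)}\big).
\]
This is \eqref{eq:Y} with $Y=0$. \qed

\subsection{Proof of Lemma~\ref{lem:dich}}

By the definition of $D$, we have $S_D\subseteq S+\alpha B$. Put
\[
\eta=\alpha/\log^{3/2}(2d),\qquad K_0=\lceil D/(\alpha\eta)^2\rceil,\qquad K_1=\lceil2K_0/\alpha\rceil.
\]
If $K_1\ge d$, apply Lemma~\ref{lem:sketch}a) with $K=K_1$. Otherwise there are two cases.

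\emph{Case 1: $\eta t/\sqrt d\notin S$ for some $t\in Q_{K_0}$.} We may assume that $t$ is nonnegative and sorted, so that $t_j\le\min\{1,\sqrt{K_0/j}\}$. Let $m$ range over the numbers $K_0,2K_0,4K_0,\dots$ below $d$, together with $d$. There are $M=O(\log d)$ such values, and $t\le\sum_m\sqrt{2K_0/m}\,\one_m$ coordinatewise.

By convexity, some $m$ has $c_m\one_m\notin S$, where $c_m=M\eta\sqrt{2K_0/(md)}$. Then $N(\one_m)\le c_mm$, since otherwise averaging the first $m$ coordinates of a maximizer would put $c_m\one_m$ in $S$. Hence
\[
N(\one_m)\sqrt{d\log d/(K_0m)}\le M\eta\sqrt{2\log d}=O(\alpha).
\]
By Lemma~\ref{lem:sketch}c), $(K_0,m/d)$ is a $C\alpha$-sketch.

\emph{Case 2: $\eta Q_{K_0}/\sqrt d\subseteq S$.} For $t\in Q_D$, write $t=t^{\rm big}+t^{\rm small}$ by splitting the entries at magnitude $\alpha\eta$. Then $t^{\rm big}$ has at most $K_0$ nonzero entries. Also $t^{\rm small}\in\alpha\eta Q_{K_0}$, so
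\begin{equation}\label{eq:small}
t^{\rm small}/\sqrt d\in\alpha S .
\end{equation}
The unit vector $\one_d/\sqrt d$ is at distance at least $\frac34$ from $S$, so it is not in $S_D$. Thus $t/\sqrt d\notin S$ for some $t\in Q_D$. By \eqref{eq:small}, $t^{\rm big}/\sqrt d\notin\frac12S$, and so $2\one_{K_0}/\sqrt d\notin S$. It follows that every $v\in S^{(2K_0)}$ has fewer than $K_0$ entries of magnitude at least $2/\sqrt d$.

Now take any $v\in S^{(2K_0)}$ and any $t\in Q_D$. At most $2K_0$ coordinates have $t^{\rm big}_j\ne0$ or $|v_j|\ge2/\sqrt d$. The restriction of $t\circ v$ to these coordinates lies in $S$. The rest of $t\circ v$ is dominated in magnitude by $2t^{\rm small}/\sqrt d$, so it lies in $2\alpha S$. Therefore
\[
S^{(2K_0)}\subseteq(1+2\alpha)S_D\subseteq(1+2\alpha)(S+\alpha B).
\]
This gives $N_{2K_0}(w)\le(1+2\alpha)(N(w)+\alpha)$ on $B$. By Lemma~\ref{lem:sketch}b) with $k=2K_0$, the pair $(K_1,1)$ is a $C\alpha$-sketch. \qed

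\subsection{Proof of Proposition~\ref{prop:md}}

\emph{Privacy.} The map $T$ does not depend on the data, and $\|g_i\|\le2R$. For $\delta>0$, the algorithm composes $I$ Gaussian mechanisms of sensitivity $4R/n$. For $\delta=0$, it composes $I$ scalar Laplace mechanisms, each $(\eps/I)$-DP.

\emph{Truncating the features.} Fix $x\in B$. Integrating over the $U_j$ gives
\begin{equation}\label{eq:moments}
\E\|Tx-\widetilde Tx\|_1=2\|x\|^2\le2,\qquad\E\|\widetilde Tx\|^2\le2+\sum_jx_j^2\log(1/x_j^2)\le3+\log d .
\end{equation}
Uniformly over $(u,b)\in\CC$,
\[
|\ip u{Tx-f(x)}|\le e(x):=K^{-1/2}\|Tx-\widetilde Tx\|_1+3(\|\widetilde Tx\|-R)_+ .
\]
We claim that $\E e(x)=O(\alpha)$. The first term is handled by \eqref{eq:moments} and $K\ge\alpha^{-2}$. If $q<1$, the second is handled by $(s-R)_+\le s^2/R$.

If $q=1$, then $\|\widetilde Tx\|\le1+\sqrt Y+\|\Phi x\|$, where $Y$ is a sum of independent $[0,1]$-valued variables and $\E Y\le1+\log d$. Hence $\E e^Y\le(ed)^2$, and
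\[
\E(\sqrt Y-(R-2))_+\le\E e^{Y-(R-2)^2}\le\alpha.
\]
Also $\E(\|\Phi x\|-1)_+\le\sqrt{2/K}$. This proves the claim.

Let $\Psi(u,b)=\E_{x,y}\psi(\ip u{f(x)},b,y)$. On $\CC$ we have $G_\DD(T^\top u)\le\Psi(u,b)+\E_xe(x)$. The sketch of $w^*$ gives a point $(u,N(T^\top u))$, which lies in $\CC$ because $\|u\|_1\le3\sqrt{6K}$. By \eqref{eq:compare} and the claim, $\E_T\min_\CC\Psi\le G_\DD(w^*)+O(\alpha)$. By symmetrization and (T2), the empirical objective is uniformly within $O(R/\sqrt n)$ of $\Psi$ in expectation. It remains to bound the optimization error.

\emph{Optimization.} The mirror map is $O(1)$ on $\CC$. For $\kappa=1+1/\Lambda$, the function $\frac12\|\cdot\|_\kappa^2$ is $(1/\Lambda)$-strongly convex in $\|\cdot\|_\kappa$, and $\|\cdot\|_\kappa\ge\|\cdot\|_1/e$. So the Bregman divergence between points that differ by $\Delta$ is at least
\[
\mathcal B(\Delta):=\tfrac12\|\Delta\|^2+\|\Delta\|_1^2/(2e^2K\Lambda).
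\]
Suppose that each gradient estimate is conditionally unbiased and has the form $g+\xi$, with $\|g\|\le2R$ and $\E\|\xi\|_\infty^2\le s^2$. For a step size $\eta$,
\[
\ip{g+\xi}\Delta-\mathcal B(\Delta)/\eta\le\tfrac\eta2\big(\|g\|^2+e^2K\Lambda\|\xi\|_\infty^2\big).
\]
The usual telescoping argument, with $\eta=(I(R^2+K\Lambda s^2))^{-1/2}$, bounds the expected error of the average iterate by $O(\sqrt{(R^2+K\Lambda s^2)/I})$.

If $\delta>0$, let $\xi$ be the Gaussian noise. Then $s^2=O(\Lambda IR^2\log(2/\delta)/(\eps n)^2)$, and the error is
\[
O\big(R/\sqrt n+R\Lambda\sqrt{K\log(2/\delta)}/(\eps n)\big).
\]
If $\delta=0$, the estimate is unbiased, since $\E[\nu\,\|g_i\|\sgn\ip\nu{g_i}]=\sqrt{2/\pi}\,g_i$. Let $\xi$ be the whole estimate. For $\eps n\ge1$ the Laplace scale is at most $8R$, so $s^2=O(\Lambda R^2)$. The error is then $O(R\Lambda\sqrt{K/(\eps n)})$. The stated sample sizes make all these terms $O(\alpha)$. \qed

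\subsection{Proof of Theorem~\ref{thm:sym}}

For the upper bounds, combine Lemma~\ref{lem:dich} with Proposition~\ref{prop:md} and rescale $\alpha$ by a constant. In the first alternative of the lemma $R=\tO(1/\alpha)$, and in the second $R=\tO(1)$.

For the lower bounds, we may assume that $k:=D_S(100\alpha)/2$ is positive. Some $\mu\in S_k$ is at distance more than $100\alpha$ from $S$. Shrink it until the distance is exactly $100\alpha$. Then $\|\mu\|\le\frac14+100\alpha\le\frac12$. Apply Proposition~\ref{prop:lower} with $\lambda=\alpha$, noting that $\eta\ge\alpha^2$. \qed

\section{Proofs of Results in Section~\ref{sec:lp}}

\subsection{Proof of Proposition~\ref{prop:chain}}

The function $H$ is nondecreasing in each argument and $1$-Lipschitz in the maximum norm. So for $v\in S$, the returned predictor satisfies $H(a^-)\le h(x+v)\le H(a^+)$. By convexity of $\ell$, its adversarial loss is at most $\bar\ell$.

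\emph{Privacy and selection error.} In the recursion, $|h_J-h_{j-1}|\le\sum_{i\ge j}2t_i\le4t_j$. So each value of $\bar\ell$ is within $4t_j$ of a number that depends only on the record and on $w_1,\dots,w_{j-1}$. Subtracting these numbers does not change the distribution of $w_j$, and it leaves a score of sensitivity at most $8t_j/n$. Composition gives $\eps$-DP.

Since $\|T_j\|^2\le1+1/\min_iU_i+\|\Phi\|_F^2$, we have $\E\log\|T_j\|=O(\log d)$. Covering the $6K_j$-sparse vectors of norm at most $3$ therefore gives $\E\log|W_j|=\tO(K_j)$. The minimum score in round $j+1$ equals the score selected in round $j$. By (T1), the final tuple thus minimizes the empirical mean of $\bar\ell$ up to an expected error $\sum_j\tO(t_jK_j/(\eps n))=O(\alpha)$.

\emph{Generalization.} The loss $\bar\ell$ is a $\sqrt2$-Lipschitz function of the $2J$ numbers $\ip{w_j}x$ and $N(w_j)$. Here $w_j=T_j^\top u_j$ with $\|u_j\|\le3$, and $N(w_j)\le3$. By symmetrization and (T2), the expected uniform deviation is
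\[
O\Big(n^{-1/2}\sum_j\big(1+\E_{T_j}\sqrt{\E_x\|T_jx\|^2}\big)\Big).
\]
The first and third blocks of $T_j$ contribute $O(1)$ to each term. The second contributes $O(\sqrt{\log d})$, by \eqref{eq:moments} applied to the vector with entries $\sqrt{\E x_i^2}$. The deviation is thus $O(J\sqrt{\log d/n})$. This is $O(\alpha)$ for the stated $n$, because $t_jK_j\ge1/\alpha$.

\emph{Approximation.} Let $\widehat w_j$ be the sketch of $w^*$ at level $j$, and $w_j$ the nearest point of $W_j$. Put $b^\pm=\ip{w^*}x\pm N(w^*)$ and
\[
Y_j=|\ip{\widehat w_j-w^*}x|+(N(\widehat w_j)-N(w^*)-t_j)_+,\qquad e_j=(Y_j-t_j)_++\alpha/J .
\]
Then $a_j^+\le b^++2t_j+e_j$ and $a_j^-\ge b^--2t_j-e_j$. Moreover, $\E e_j\le\E Y_j^2/t_j+\alpha/J=O(\alpha/J)$.

On input $a^+$, the recursion satisfies $h_j\le\max\{a_j^+,h_{j-1}-2t_j\}$ and $h_0\le b^++2t_0$. Induction gives $h_j\le b^++2t_j+\sum_{i\le j}e_i$. The mirror inequality holds on input $a^-$. Since $H(a^-)\le H(a^+)$, both values are within $2t_J+\sum_ie_i$ of the interval $[b^-,b^+]$. Hence $\E\bar\ell\le G_\DD(w^*)+O(\alpha)$ for this tuple. Adding the three errors completes the proof. \qed

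\subsection{Proof of Theorem~\ref{thm:lp}}

Note that $N(\one_d)=r\sqrt d$ and $S\subseteq\sqrt dB$.

\paragraph{Upper bounds.} For $p<\infty$ and $t\in(0,1]$, we claim that $(K,1)$ is a $t$-sketch whenever
\[
K\ge k(t):=C_p\,d\log d\,\min\{1,r/t\}^P .
\]
If $K\ge d$, use Lemma~\ref{lem:sketch}a). Otherwise $r<t$. For $p\le2$, use Lemma~\ref{lem:sketch}c) with $m=d$. For $p>2$, the $K$ largest squared entries of any $v\in S^{(K)}$ sum to at most $\rho^2K^{1-2/p}$. So
\[
\|v\|^2\le(d/K)\rho^2K^{1-2/p}=r^2(d/K)^{2/p}.
\]
Thus $2N_K\le t$ on $B$, and Lemma~\ref{lem:sketch}b) applies with $k=K$. This proves the claim.

For $p=\infty$ we have $N_1=N$. By parts a) and b) of the lemma, $(K,1)$ is a $t$-sketch whenever $K\ge1/t$. In this case set $k(t)=0$.

For $\delta>0$, apply Proposition~\ref{prop:md} with $K=\lceil\alpha^{-2}+k(\alpha)\rceil$. For $\delta=0$, apply Proposition~\ref{prop:chain} with $K_j=\lceil J/(\alpha t_j)+k(t_j)\rceil$, and use
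\[
\max_{t\ge\alpha/2}\ \frac t\alpha\min\{1,r/t\}^P=O\big(\min\{r/\alpha,(r/\alpha)^P\}\big).
\]
Rescaling $\alpha$ by a constant gives the upper bounds in a), b) and c).

\paragraph{Lower bounds: the terms in $d$.} Assume that $r>0$. Let $\gamma=\max\{r,100\alpha\}$ and $\mu=(r+\gamma)\one_d/\sqrt d$. Then $\dist(\mu,S)=\gamma$ and $\|\mu\|\le2\gamma\le\frac12$. For $t\in Q_k$, we have $\|t\|_p\le k^{1/p}$ if $p\ge2$, and $\|t\|_p\le d^{1/p-1/2}\sqrt k$ if $p\le2$. Hence $\mu\in S_k$ for
\[
k=d\Big(\frac r{r+\gamma}\Big)^P=\Omega\big(d\min\{1,r/\alpha\}^P\big).
\]
The choice $\lambda=1/(40\gamma)$ is admissible in Proposition~\ref{prop:lower}, because $\lambda\|\mu\|_\infty\le1/(20\sqrt d)\le\alpha$. Also $\eta\ge200^{-2}$. We obtain $n_{\eps,0}=\Omega(\gamma k/(\alpha\eps))$ and $n_{\eps,\delta}=\Omega(\sqrt k/(\alpha\eps))$. These are the second terms in a) and b). When $r\ge\alpha$ they dominate the first terms, since $d\ge\alpha^{-2}$.

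\paragraph{Lower bounds: the term $\alpha^{-2}/\eps$.} Let $r<\alpha$. We adapt the instance of \cite{SSTT21,ABGMU22}. Put $m=\lfloor(50\alpha)^{-2}\rfloor$ and $\gamma=1/(2\sqrt m)\ge25\alpha$. Let $u_1,\dots,u_m$ be the normalized indicators of disjoint blocks of $\lfloor d/m\rfloor$ coordinates. For uniform signs $\xi_i$, let $\DD$ be uniform on the points $(u_i,\gamma\xi_i)$. The unit vector $w=\sum_i\xi_iu_i/\sqrt m$ has $\|w\|_\infty\le\sqrt{2/d}$. So $N(w)\le\sqrt2r\le\gamma$, and $G_\DD(w)=0$.

Suppose that $\eps n\le m/2$, and fix $i$. With probability at least $\frac12$, the point $u_i$ occurs at most $1/\eps$ times in the sample. Condition on such a sequence of features and on the other signs. By group privacy, the outputs for $\xi_i=1$ and $\xi_i=-1$ are $(1,\delta')$-indistinguishable, where $\delta'\le e\delta/\eps\le\frac12$. So the two probabilities of the event $\xi_ih(u_i)\le0$ sum to at least $1/(2e)$.

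Hence $\PP(\xi_ih(u_i)\le0)\ge1/(8e)$ for every $i$, and the expected excess is at least $\gamma/(8e)>\alpha$. Therefore $n>m/(2\eps)$ is necessary. \qed

\end{document}
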